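\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathrm{F}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Momentum as Delay: A Short Proof of the \textsc{t-Muon}\\ Convergence Guarantee via Total Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Muon and its tensor extension \textsc{t-Muon} move along a norm-constrained steepest-descent direction computed from Nesterov momentum. \citet{tmuon} prove a stationarity bound for this method in an arbitrary norm by deriving and solving a recursion for the momentum error. We give a shorter proof, with the same hypotheses and constants, that needs no error recursion. We regard momentum as an average of delayed gradients, and zero initialization as one more jump in the gradient sequence. A delay of $k$ steps costs at most $k$ times the total variation of that sequence, and this single count gives both the initialization term and the drift term of the bound. The argument applies unchanged to arbitrary averaging weights. As a separate result, we show that the initialization term can be deleted from the guarantee.
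\end{abstract}

\section{Introduction}

Muon trains the weight matrices of a neural network by orthogonalizing their momentum \citep{muon}. \textsc{t-Muon} extends this update to third-order tensors \citep{tmuon}. With exact orthogonalization, both methods maximize a linear function over the unit ball of a norm and step against the maximizer. The main theorem of \citet[Theorem~1]{tmuon} bounds the smallest gradient norm along such a run, for any norm and for Nesterov momentum started at zero.

The work in such a theorem lies in comparing the momentum with the current gradient. The usual method follows \citet{cutkosky}. One derives a recursion for the difference, solves it, and estimates separately the contributions of initialization, gradient drift, and noise. However, the Nesterov correction makes this method awkward. In the recursion of \citet{tmuon}, each noise variable enters at two consecutive times with opposite signs, so its coefficients must be recombined before the variance can be computed.

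In this work, we fix a delay and sum over time first. The sum is bounded by counting how often each increment of the gradient sequence occurs. Averaging over the delay then bounds the whole effect of using old gradients, including the effect of the empty initial buffer.

\paragraph{Contributions.}
\begin{itemize}
\item We prove the theorem of \citet{tmuon} at full strength from the standard one-step inequality, orthogonality of the noise, and one counting inequality (Theorem~\ref{thm:main} and Appendix~\ref{app:main}).
\item We identify the two momentum constants in the theorem as the mean delay and the Euclidean norm of the averaging weights. The proof uses no other feature of the average (Remark~\ref{rem:weights}).
\item We show, by a slightly longer argument, that the theorem remains true without its initialization term (Theorem~\ref{thm:strong} and Appendix~\ref{app:strong}).
\end{itemize}

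\section{Background}

\subsection{Norm-Constrained Steepest Descent}

Parameters and gradients lie in $\mathbb{R}^{m\times n\times K}$, with Frobenius inner product $\langle\cdot,\cdot\rangle$ and Frobenius norm $\|\cdot\|_{\F}$. Fix any norm $\|\cdot\|$ on this space, and let
\[
\|A\|_*:=\max_{\|D\|\le1}\langle A,D\rangle
\]
be its dual. For the matrix spectral norm, the polar factor of $A$ attains the maximum, which gives Muon \citep{bernstein}. For \textsc{t-Muon}, one applies an orthogonal transform along the third mode and takes the largest spectral norm of a frontal slice \citep[Proposition~1]{tmuon}. These examples motivate the theorem, but the proofs below do not depend on the choice of norm.

\subsection{Momentum Tracking}

\citet{cutkosky} analyze normalized SGD by combining a one-step inequality with a recursion for the momentum error. \citet{lihong}, \citet{pethick}, \citet{kovalev}, and \citet{muonbp} develop analyses of this type for Muon and for general norms. Lemma~\ref{lem:step} below is the one-step inequality of this literature, and our variance estimate is also the standard one.

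Several recent analyses include the Nesterov correction. \citet{nagashima} reduce its error to that of ordinary momentum, and \citet{choudhury} allow heavy-tailed noise and inexact polar factors. Closest to our argument are \citet{wang}, who unroll the two momentum recursions, and \citet{peng}, who expand the error into initialization, noise, and drift. Both study Newton--Schulz updates under Frobenius smoothness.

\subsection{Momentum as an Average}

Writing momentum as a weighted sum of past gradients is standard. \citet{denoise} record the weights and effective sample size of Nesterov momentum, and \citet{hu} discuss the mean lag of a memory kernel. Comparing each past gradient directly with the current one appears in \citet{defossez} and, for Muon, in \citet{roy}. Our counting inequality is the discrete form of the classical translation estimate $\|u-u(\cdot-h)\|_{L^1}\le|h|\operatorname{TV}(u)$. What we add is to apply it to the gradient sequence extended by zero, so that initialization needs no tracking estimate of its own.

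\section{Momentum as Delay}

\subsection{Updates and Delay Weights}

Let $f$ be differentiable with $f\ge f^\star$. Fix a starting point $W_0$, a step size $\eta>0$, and $\mu\in[0,1)$. Given stochastic gradients $G_t=G(W_t;\zeta_t)$, the method starts from $B_{-1}=0$ and iterates
\begin{equation}\label{eq:method}
\begin{aligned}
B_t&=\mu B_{t-1}+G_t, & Y_t&=G_t+\mu B_t,\\
D_t&\in\operatorname*{arg\,max}_{\|D\|\le1}\langle Y_t,D\rangle,\qquad & W_{t+1}&=W_t-\eta D_t .
\end{aligned}
\end{equation}
As in \citet{tmuon}, the mini-batches $\zeta_t$ are sampled independently. Ties in the maximization may be broken by any measurable rule that does not use future samples.

Set $G_t=0$ for $t<0$. Then $B_t=\sum_{k\ge0}\mu^kG_{t-k}$, so
\begin{equation}\label{eq:weights}
A_t:=(1-\mu)Y_t=\sum_{k\ge0}w_kG_{t-k},
\qquad w_0=1-\mu^2,\quad w_k=(1-\mu)\mu^{k+1}\ \ (k\ge1).
\end{equation}
Summing geometric series gives
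\begin{equation}\label{eq:moments}
\begin{gathered}
\sum_k w_k=1,\qquad \sum_k kw_k=\frac{\mu^2}{1-\mu}=:\tau,\\
\sum_k w_k^2=(1-\mu)^2\bigl(2\mu+1+\mu^2+\mu^4+\cdots\bigr)=\chi_\mu^2,
\end{gathered}
\end{equation}
where $\chi_\mu:=(1-\mu)\sqrt{2\mu+1/(1-\mu^2)}$. Thus $A_t$ is an average of delayed stochastic gradients with mean delay $\tau$. Since $A_t$ is a positive multiple of $Y_t$, the direction $D_t$ also maximizes $\langle A_t,\cdot\rangle$ over the unit ball.

\subsection{Convergence Guarantee}

The three hypotheses are those of \citet{tmuon}.

\begin{assumption}[Smoothness]\label{ass:smooth}
For all $W$ and $W'$, $\|\nabla f(W)-\nabla f(W')\|_*\le\beta\|W-W'\|$.
\end{assumption}

\begin{assumption}[Stochastic Gradient]\label{ass:noise}
For all $W$,
\[
\E_\zeta\,G(W;\zeta)=\nabla f(W),\qquad
\E_\zeta\|G(W;\zeta)-\nabla f(W)\|_{\F}^2\le\sigma^2 .
\]
\end{assumption}

\begin{assumption}[Norm Equivalence]\label{ass:norm}
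For all $A$, $\|A\|_*\le\rho\|A\|_{\F}$.
\end{assumption}

\begin{theorem}[{\citealp[Theorem~1]{tmuon}}]\label{thm:main}
Let $\Delta_0:=f(W_0)-f^\star$. Under Assumptions~\ref{ass:smooth}--\ref{ass:norm}, for all $\eta>0$, $\mu\in[0,1)$, and integers $T\ge1$, the method \eqref{eq:method} obeys
\begin{equation}\label{eq:main}
\E\Bigl[\min_{0\le t<T}\|\nabla f(W_t)\|_*\Bigr]
\le\frac{\Delta_0}{\eta T}
+\frac{2\mu^2\sqrt{2\beta\Delta_0}}{(1-\mu)T}
+\frac{2\beta\eta\mu^2}{1-\mu}
+2\rho\sigma\chi_\mu+\frac{\beta\eta}{2}.
\end{equation}
\end{theorem}

Appendix~\ref{app:main} contains the full proof. Extend the sequence of true gradients by zero to negative times. It then jumps by at most $\sqrt{2\beta\Delta_0}$ at time zero and by at most $\beta\eta$ at each later time. Its total variation $V$ over the run is therefore at most $\sqrt{2\beta\Delta_0}+T\beta\eta$. Delaying the sequence by $k$ steps causes a total error of at most $kV$, so averaging with the weights $w_k$ causes a total error of at most $\tau V$. The one-step inequality charges twice the average error, or $2\tau V/T$. This accounts for the second and third terms of \eqref{eq:main} together.

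\begin{remark}[Arbitrary Weights]\label{rem:weights}
Let $w_k\ge0$ be any fixed weights with sum one and finite mean, and let $D_t$ maximize $\langle\sum_kw_kG_{t-k},\cdot\rangle$ over the unit ball. The same proof gives \eqref{eq:main} with $\sum_kkw_k$ in place of $\mu^2/(1-\mu)$ and $(\sum_kw_k^2)^{1/2}$ in place of $\chi_\mu$. For ordinary momentum these constants are $\mu/(1-\mu)$ and $\sqrt{(1-\mu)/(1+\mu)}$. For a sliding window of length $N$ they are $(N-1)/2$ and $N^{-1/2}$.
\end{remark}

\subsection{Removing the Initialization Term}

The second term of \eqref{eq:main} arises because $A_t$ gives some weight to the zeros before time zero. This only rescales $A_t$, and rescaling does not change $D_t$. The next result shows that the term is indeed unnecessary. It is not used in the proof of Theorem~\ref{thm:main}.

\begin{theorem}[No Initialization Term]\label{thm:strong}
Under the hypotheses of Theorem~\ref{thm:main}, with $\tau=\mu^2/(1-\mu)$,
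\[
\min_{0\le t<T}\E\|\nabla f(W_t)\|_*
\le\frac{\Delta_0}{\eta(T+4\tau)}+2\beta\eta\tau+2\rho\sigma\chi_\mu+\frac{\beta\eta}{2}.
\]
\end{theorem}

This strengthens \eqref{eq:main}, since the expectation of a minimum is at most the minimum of the expectations. The proof, in Appendix~\ref{app:strong}, renormalizes the weights over the gradients seen so far. Doing so raises the noise in the early steps. We offset the increase with one long noiseless step from the last iterate, taken only in the analysis.

\section{Discussion and Conclusion}

Our proof keeps three standard ingredients of the proof in \citet[Appendix~C]{tmuon}: the one-step inequality, orthogonality of the noise, and telescoping of the objective. It replaces their central tracking lemma (their Lemma~3) and dispenses with the following steps:
\begin{itemize}
\item deriving a recursion for $Y_t$ in terms of $Y_{t-1}$, $G_t$, and $G_{t-1}$;
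\item converting it into a recursion for the error and computing the initial error;
\item solving that recursion and recombining the noise coefficients;
\item estimating initialization and drift separately, and then summing the decaying initialization error over time.
\end{itemize}
In their place stand the weights \eqref{eq:weights}, which are read off from the definition of the method, and the count \eqref{eq:count}. Their second smoothness argument, for the initial gradient (their Lemma~2), becomes a special case of the one-step inequality.

The short proofs for ordinary momentum do not give a shortcut to \eqref{eq:main}. The proof of \citet{cutkosky} already needs an error recursion and the three separate estimates. Passing to Nesterov momentum by the triangle inequality, as \citet{nagashima} do, adds a step and loses the constant. Even with the sharp variance bound for the buffer, it gives the noise coefficient $(1-\mu)+\mu\sqrt{(1-\mu)/(1+\mu)}$, which exceeds $\chi_\mu$ for $0<\mu<1$.

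In summary, the guarantee does not depend on the recursive form of momentum. Old gradients cost the mean delay times the total variation, and noise costs $\rho\sigma$ per step times the Euclidean norm of the weights.

\section*{Limitations}

Like the original theorem, our results assume exact maximization, a constant step size, and no weight decay. They do not cover polynomial approximations of the polar map. The proof of Theorem~\ref{thm:main} also bounds the time average of the expected gradient norms, whereas Theorem~\ref{thm:strong} is stated only for their minimum. The proof of Theorem~\ref{thm:strong} uses the particular weights \eqref{eq:weights}, and we do not claim it for the general weights of Remark~\ref{rem:weights}.

\appendix

\section{Proof of the Convergence Guarantee}\label{app:main}

Write $g_t:=\nabla f(W_t)$ and $Z_t:=G_t-g_t$ for $t\ge0$, and set $g_t=Z_t=0$ for $t<0$. Since $\|W_t-W_0\|\le t\eta$, each $f(W_t)$ and $g_t$ is a bounded random variable.

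\subsection{Auxiliary Lemma}

\begin{lemma}[One-Step Inequality]\label{lem:step}
Let $W$ and $A$ be arbitrary, let $D$ maximize $\langle A,\cdot\rangle$ over the unit ball, and let $h>0$. Under Assumption~\ref{ass:smooth},
\[
\|\nabla f(W)\|_*\le\frac{f(W)-f(W-hD)}{h}+\frac{\beta h}{2}+2\|\nabla f(W)-A\|_* .
\]
\end{lemma}

\begin{proof}
Put $\delta:=\|\nabla f(W)-A\|_*$. Since $\langle A,D\rangle=\|A\|_*$ and $\|D\|\le1$, every $u\ge0$ satisfies
\[
\|\nabla f(W)\|_*\le\langle A,D\rangle+\delta\le\langle\nabla f(W-uD),D\rangle+\beta u+2\delta .
\]
Average over $u\in[0,h]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The weights sum to one, so \eqref{eq:weights} and Assumption~\ref{ass:norm} give
\begin{equation}\label{eq:split}
\|g_t-A_t\|_*\le\sum_kw_k\|g_t-g_{t-k}\|_*+\rho\,\Bigl\|\sum_kw_kZ_{t-k}\Bigr\|_{\F}.
\end{equation}
By Assumption~\ref{ass:noise}, the $Z_t$ are martingale differences, hence orthogonal in $L^2$. By Cauchy--Schwarz, the last term therefore has expectation at most $\rho\sigma(\sum_kw_k^2)^{1/2}=\rho\sigma\chi_\mu$.

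Now fix $k$. The difference $g_t-g_{t-k}$ is a sum of $k$ consecutive increments $g_j-g_{j-1}$. Each increment occurs for at most $k$ values of $t$, and those with $j<0$ vanish. Together with Assumption~\ref{ass:smooth}, this gives
\begin{equation}\label{eq:count}
\sum_{t=0}^{T-1}\|g_t-g_{t-k}\|_*
\le k\sum_{j=0}^{T-1}\|g_j-g_{j-1}\|_*
\le k\bigl(\|g_0\|_*+T\beta\eta\bigr).
\end{equation}

Apply Lemma~\ref{lem:step} with $(W,A,D,h)=(W_t,A_t,D_t,\eta)$ and average over $0\le t<T$. The values of $f$ telescope, so \eqref{eq:split}, \eqref{eq:count}, and $\sum_kkw_k=\tau$ yield
\[
\E\Bigl[\min_{0\le t<T}\|g_t\|_*\Bigr]
\le\frac1T\sum_{t=0}^{T-1}\E\|g_t\|_*
\le\frac{\Delta_0}{\eta T}+\frac{\beta\eta}{2}
+2\tau\Bigl(\frac{\|g_0\|_*}{T}+\beta\eta\Bigr)+2\rho\sigma\chi_\mu .
\]
Finally, Lemma~\ref{lem:step} with $W=W_0$ and $A=g_0$ gives $\|g_0\|_*\le\inf_{h>0}(\Delta_0/h+\beta h/2)=\sqrt{2\beta\Delta_0}$. Since $\tau=\mu^2/(1-\mu)$, this proves \eqref{eq:main}.
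\end{proof}

\section{Proof of the Guarantee without an Initialization Term}\label{app:strong}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
We keep the notation of Appendix~\ref{app:main}. Put $s_t:=1-\mu^{t+2}$ for $t\ge-1$. For $t\ge0$ we have $s_t=\sum_{k\le t}w_k$, so the weights $w_k/s_t$ with $0\le k\le t$ sum to one. Their mean delay is at most $\tau$, because only the largest delays have been discarded. Let
\[
c_t:=\frac1{s_t}\Bigl(\sum_{k\le t}w_k^2\Bigr)^{1/2}
\]
be their Euclidean norm. For $k\le t$ we have $\|g_t-g_{t-k}\|_*\le k\beta\eta$. Hence \eqref{eq:split} and the noise estimate after it, applied with these weights, give
\[
\E\|g_t-A_t/s_t\|_*\le\beta\eta\tau+\rho\sigma c_t .
\]

Set $\gamma:=\min_{0\le t<T}\E\|g_t\|_*-(4\tau+1)\beta\eta/2$. For $0\le t\le T-2$, Lemma~\ref{lem:step} with $(W,A,D,h)=(W_t,A_t/s_t,D_t,\eta)$ gives
\[
\gamma\le\frac{\E[f(W_t)-f(W_{t+1})]}{\eta}+2\rho\sigma c_t .
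\]
At $W_{T-1}$, the same lemma with $A=g_{T-1}$ and $h=(4\tau+1)\eta$ gives
\[
(4\tau+1)\gamma\le\frac{\E f(W_{T-1})-f^\star}{\eta}.
\]
Adding these $T$ inequalities, we obtain
\begin{equation}\label{eq:added}
(T+4\tau)\gamma\le\frac{\Delta_0}{\eta}+2\rho\sigma\sum_{t=0}^{T-2}c_t .
\end{equation}

It remains to bound the sum. From \eqref{eq:weights} and \eqref{eq:moments},
\[
\frac{\chi_\mu^2}{w_0}=1-\mu^2+\frac{\mu^4}{(1+\mu)^2}
\ge\Bigl(1-\frac{\mu^2}{2}\Bigr)^2\ge\frac14 .
\]
Since $w_k\le w_0$ for all $k$, it follows that $c_t\le\sqrt{w_0/s_t}\le2\chi_\mu/\sqrt{s_t}$. We also have $s_tc_t\le\chi_\mu$ and $1-s_t=\frac{\mu}{1-\mu}(s_t-s_{t-1})$. Therefore
\begin{align*}
c_t=s_tc_t+(1-s_t)c_t
&\le\chi_\mu+\frac{2\mu\chi_\mu}{1-\mu}\cdot\frac{s_t-s_{t-1}}{\sqrt{s_t}}\\
&\le\chi_\mu+\frac{4\mu\chi_\mu}{1-\mu}\bigl(\sqrt{s_t}-\sqrt{s_{t-1}}\bigr).
\end{align*}
The differences of square roots telescope to at most $1-\sqrt{1-\mu}\le\mu$. Thus $\sum_{t=0}^{T-2}c_t\le(T+4\tau)\chi_\mu$. Substituting this into \eqref{eq:added} and dividing by $T+4\tau$ proves the theorem.
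\end{proof}

\end{document}
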